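# STABLE CURRENT PATTERNS IN THE STATIONARY QUANTUM DRIFT-DIFFUSION MODEL OF A LAYERED DIODE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stationary quantum drift diffusion (QDD) model is studied for a two- or three-dimensional cuboid diode with constant contact data, whose barrier and doping vary only in the growth direction. Up to an explicit voltage $U_*$, which is independent of the barrier, the doping and the Debye length, every solution is shown to be one-dimensional. This voltage is optimal up to an absolute factor. Far above $U_*$ the lateral shape of the current is arbitrary. Given a compact family of continuous, non-negative, normalized current distributions and a tolerance, at every sufficiently large multiple of $U_*$ a single piecewise constant barrier has exponentially stable steady states which approximate all members of the family on one contact. This barrier depends on the voltage, and no restriction is placed on the heights, signs, widths or number of its layers.

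**Key words.** Quantum drift diffusion model, barrier design, symmetry breaking, pattern formation, stability.

**Subject classifications.** 35B06, 35B35, 35B36, 35J57, 82D37.

## 1. Introduction

A quantum diode is grown as a stack of homogeneous crystals between two planar contacts. None of its data depends on the lateral variables, so it is usually simulated and optimized in one space dimension. Unterreiter and Volkwein [20] posed the problem of barrier design for the stationary QDD model on a cuboid of dimension up to three. They minimize over barriers and states simultaneously, because the state equations may have several solutions. This raises the question which states a stack of layers can have, and whether the one-dimensional model describes them all.

Existence of solutions is known from [1, 20]. Uniqueness, and with it one-dimensional symmetry, is known below a voltage which depends on the device; see [16] and [15, Proposition 6.1]. The contraction theory of [14] concerns the transient equation without electric field. In the physical literature, lateral patterns in resonant tunneling diodes have been studied by means of reduced equations for the charge in the well; see [7, 17, 18]. When the reduced model is one reaction-diffusion equation on a convex cross-section, its non-constant steady states are unstable at fixed voltage [3, 13]. We know of no earlier proof of lateral symmetry breaking for the QDD equations themselves.

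In this work we show that the answer is governed by the ratio of the applied voltage $U$ to an explicit voltage $U_*$. The latter depends only on the scaled Planck constant and the width of the diode. For $|U|\le U_*$ and constant contact data, all solutions are one-dimensional, whatever the layers are (Theorem 3.1). If $|U|/U_*$ is large enough, one stack of layers can store any given finite collection of pictures, up to a given tolerance, as current distributions of stable states (Theorem 3.2). The second result admits all step functions as barriers. It is a statement about the model, and we do not claim that these barriers can be manufactured.

Several ideas are borrowed. Storing patterns as attractors goes back to neural networks [9], and universality of pattern formation is known for systems in which the number of components and their couplings can be chosen; see, e.g., [5]. Here the equations are fixed and only one function of the growth variable is free. We use the mass and length coordinates of a string [12] and, as in [2], realize a network by a medium of high contrast. Differentiating along the layers is a standard approach to one-dimensional symmetry [6].

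Section 2 presents the model and the notion of stability. Section 3 contains the main results and the proof of symmetry. In Section 4 we design networks of conducting sheets with prescribed stable states, and in Section 5 we realize them by barriers. Four lemmas are proved in the appendix.

## 2. The layered quantum drift diffusion model

**2.1. The model equations.** The device occupies the cuboid

$$W=\,]0,L_1[\,\times W_D,\qquad W_D=\,]0,L_2[\,\times\dots\times\,]0,L_d[,\qquad d\in\{2,3\}.\tag{A1}$$

Its points are written $(x,y)$ with $y=(x_2,\dots,x_d)$. The contacts are $\Gamma_D^1=\{0\}\times W_D$ and $\Gamma_D^2=\{L_1\}\times W_D$, and the lateral boundary $\Gamma_N$ is insulating. The barrier $B$ and the doping $C$ depend on $x$ only, and the contact data are constants:

$$\varepsilon,\lambda>0,\qquad B,C\in L^\infty(0,L_1),\tag{A2}$$

$$U\in\mathbb R,\qquad \rho_D^1,\rho_D^2>0.\tag{A3}$$

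In the scaling of [20], the quasi-Fermi potential $F$, the square root $\rho$ of the electron density and the electrostatic potential $V$ satisfy

$$\nabla\cdot(\rho^2\nabla F)=0,\tag{2.1a}$$
$$-\varepsilon^2\Delta\rho=\rho\,(F-V-B-\log\rho^2),\tag{2.1b}$$
$$-\lambda^2\Delta V=\rho^2-C\tag{2.1c}$$

in $W$, with homogeneous Neumann conditions on $\Gamma_N$ and

$$(F,\rho,V)=(0,\rho_D^1,0)\ \text{ on }\Gamma_D^1,\qquad (F,\rho,V)=(U,\rho_D^2,U)\ \text{ on }\Gamma_D^2.\tag{2.1d}$$

As in [20], a *solution* is a weak solution in $H^1(W)^3$ with $\rho\ge0$ and $F\in L^\infty(W)$. It is *planar* if it does not depend on $y$. We write $H_\circ$ for the space of $H^1$ functions vanishing on both contacts.

By even reflection, functions on $W_D$ become functions on the torus $\mathbb T=\prod_{l=2}^d\mathbb R/2L_l\mathbb Z$. All function spaces below consist of functions which are even in $x_2,\dots,x_d$, although their norms are also applied to derivatives. The measure on $\mathbb T$ is normalized, $\langle w\rangle$ is the mean of $w$ over $\mathbb T$, and $\Pi w=w-\langle w\rangle$.

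A reflected solution solves a Dirichlet problem on the smooth cylinder $Z=\,]0,L_1[\,\times\mathbb T$. Starting from $\rho\in L^6$, elliptic regularity gives $V,\rho\in W^{2,p}(Z)$ for all $p<\infty$. Since $\log\rho^2$ is bounded above, the strong maximum principle gives $\min\rho>0$. Then $F\in W^{2,p}(Z)$ as well, and $F$ lies between $0$ and $U$.

**2.2. The current distribution.** For $U\ne0$ the distribution of the current over $\Gamma_D^1$ is

$$j(F,\rho)=\frac{(\rho^2\partial_xF)(0,\cdot)}{\langle(\rho^2\partial_xF)(0,\cdot)\rangle}.$$

The denominator equals $U^{-1}\int_Z\rho^2|\nabla F|^2\neq0$. By the maximum principle, $j(F,\rho)$ belongs to

$$\mathcal J=\{j\in C(\overline{W_D}):\ j\ge0,\ \langle j\rangle=1\},$$

which we equip with the uniform norm.

**2.3. Stability.** In the transient model, (2.1a) is replaced by $\partial_t\rho^2=\nabla\cdot(\rho^2\nabla F)$. Given a solution, let $A=-\rho^{-2}\nabla\cdot(\rho^2\nabla\,\cdot\,)$ with domain $H^2(Z)\cap H_\circ$. This operator is positive and self-adjoint in $L^2(Z,\rho^2)$. Linearizing with the perturbation $e^{\omega t}(f,\rho r,v)$ gives

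$$2\omega\rho^2r=\nabla\cdot(\rho^2\nabla f+2\rho^2r\nabla F),\qquad f=\varepsilon^2Ar+2r+v,\qquad-\lambda^2\Delta v=2\rho^2r.\tag{2.2}$$

DEFINITION 2.1. *A solution is* stable *if (2.2) has no non-trivial complex weak solution $(f,r,v)\in H_\circ^3$ with $\operatorname{Re}\omega\ge0$.*

LEMMA 2.2. *A stable solution is exponentially asymptotically stable for the nonlinear transient model, with respect to relative perturbations of $\rho$ which are small in $D(A^{3/2})$.*

The proof is given in the appendix.

## 3. The critical voltage

Let $k=\pi/\max\{L_2,\dots,L_d\}$ be the lowest lateral wave number, and put

$$U_*=\pi k\min_{t\ge k}\Big(\varepsilon^2t+\frac2t\Big)=\begin{cases}2\sqrt2\,\pi\varepsilon k&\text{if }\varepsilon k\le\sqrt2,\\ \pi(2+\varepsilon^2k^2)&\text{if }\varepsilon k\ge\sqrt2.\end{cases}\tag{3.1}$$

THEOREM 3.1. *Assume* (A1)–(A3) *and $|U|\le U_*$. Then every solution of (2.1) is planar.*

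*Proof.* Let a prime denote the derivative in one lateral variable, and let $\|\cdot\|$ be the norm of $L^2(Z)$. The functions $f=F'$, $r=\rho'/\rho$ and $v=V'$ vanish on the contacts and are odd in that variable. Since $B'=C'=0$, they solve (2.2) weakly on $Z$ with $\omega=0$. Put $X=\|\rho\nabla r\|$ and $Y=\|\rho r\|$. Testing the second equation with $\rho^2r$ and the third with $v$ gives

$$\varepsilon^2X^2+2Y^2+\tfrac{\lambda^2}2\|\nabla v\|^2=\int_Z\rho^2fr.\tag{3.2}$$

Testing the first equation with $f$ gives $\|\rho(\nabla f+r\nabla F)\|=\|\rho r\nabla F\|$. The function $\rho f$ is odd, and $(\rho f)'=\rho(f'+rF')$. Hence Wirtinger's inequality yields

$$k\|\rho f\|\le\|\rho r\nabla F\|.\tag{3.3}$$

The right-hand side obeys a Hardy inequality of the kind studied in [4]. For $a>0$ with $a|U|<\pi$, test (2.1a) with $r^2T$, where $T=a\tan(a(F-U/2))$:

$$0=\int_Z\rho^2\big(r^2(a^2+T^2)|\nabla F|^2+2rT\,\nabla r\cdot\nabla F\big)\ge a^2\|\rho r\nabla F\|^2-X^2.$$

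Together with (3.3) this shows $\|\rho f\|\le|U|X/(\pi k)$.

Finally, an integration by parts familiar from [11] gives

$$X^2\ge\int_Z\Big(\rho''-\frac{\rho'^2}{\rho}\Big)^2=\int_Z\Big(\rho''^2+\frac{\rho'^4}{3\rho^2}\Big)\ge k^2\|\rho'\|^2=k^2Y^2.$$

Suppose that $Y>0$. Then $v\ne0$, and (3.2) implies $\varepsilon^2X^2+2Y^2<|U|XY/(\pi k)$. Taking $t=X/Y\ge k$ in (3.1), we obtain $|U|>U_*$, a contradiction. Thus $r=0$, and (2.2) gives $v=f=0$. □

At high voltages the maximum principle is, up to uniform approximation, the only restriction on the current distribution.

THEOREM 3.2. *Let $W_D$ be as in* (A1), *let $\mathcal K\subset\mathcal J$ be compact, and let $\eta>0$. There is a constant $K=K(W_D,\mathcal K,\eta)>0$ with the following property. For all $L_1,\varepsilon,\lambda,C,\rho_D^1,\rho_D^2,U$ as in* (A1)–(A3) *with $|U|\ge KU_*$, there is a step function $B=B(x)$ such that, for every $j\in\mathcal K$, system (2.1) has a stable solution with*

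$$\|j(F,\rho)-j\|_{L^\infty(W_D)}<\eta.$$

The proof occupies Sections 4 and 5.

COROLLARY 3.3. *There is an absolute constant $K_0$ such that, for all data as in* (A1)–(A3) *with $|U|\ge K_0U_*$, system (2.1) has a non-planar solution for some step function $B$.*

*Proof.* Apply Theorem 3.2 with $d=2$, $L_2=\pi$, $\mathcal K=\{1+\cos y\}$ and $\eta=1/2$. A dilation of space multiplies $L_1,L_2,\varepsilon,\lambda$ by the same factor and leaves $U$ and $U_*$ unchanged. This settles $d=2$. For $d=3$, extend a two-dimensional solution constantly in the shorter lateral direction. □

REMARK 3.4.

a) Under (A1)–(A3) and $|U|\le U_*$, the control problem of [20] reduces exactly to its one-dimensional version, for every set of layered admissible barriers. For the material parameters of [20] and a width of $75$ nm one finds $U_*\approx1.5$, which is about $10$ mV.

b) In Theorem 3.2 the same barrier serves for all $j\in\mathcal K$. Hence a layered diode can have any number of coexisting stable states. The hypothesis holds at any fixed $U\neq0$ once $\varepsilon$ is small enough.

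c) The constants $K$ and $K_0$ are not computed. The total current is not prescribed, and the construction uses very high densities.

## 4. Networks of conducting sheets

From now on $\nabla$ and $\Delta$ act on $y$ only, unless they carry a subscript. Our barriers will confine the electrons to thin sheets whose densities are all tied to one function $z(y)$. We first study the resulting limit model.

**4.1. The network equations.** A *network* has nodes $0,\dots,N+1$ and edges $0,\dots,N$. Edge $i$ joins the nodes $i$ and $i+1$ and has a resistance $\ell_i>0$. The remaining data are as follows.

- Node $i$ has a gain $\theta_i\in[0,1]$, with $\theta_0=\theta_{N+1}=0$ and $\theta_1=1$. Nodes of positive gain are called *gates*.
- Some of the edges $1,\dots,N-1$ are *sensors*. A sensor $i$ has a weight $c_i\in\mathbb R$, and its two nodes have gain zero and a common mass $m_i=m_{i+1}>0$. All other weights and masses vanish. At least one weight is non-zero.
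- An edge is *plain* if it is not a sensor and does not end in a gate. We require that any two gates, any two sensors, and any gate and sensor have a plain edge between them.
- There is an offset $\beta\in\mathbb R$.

For functions $z>-1$ and $\varphi_1,\dots,\varphi_N$ on $\mathbb T$, with $\varphi_0=0$ and $\varphi_{N+1}=1$, put

$$u_i=\sqrt{1+\theta_iz},\qquad j_i=\frac{u_iu_{i+1}}{\ell_i}(\varphi_{i+1}-\varphi_i),$$

$$\mathcal E(z)=\sum_{i=0}^N\frac{(u_{i+1}-u_i)^2}{\ell_i},\qquad S\varphi=\sum_{i=0}^Nc_i(\varphi_{i+1}-\varphi_i).$$

Let $\mathcal V$ be the space of tuples $(\chi_0,\dots,\chi_{N+1})$ in $L^2(\mathbb T)$ with $\chi_0=\chi_{N+1}=0$ and with $\chi_i\in H^1(\mathbb T)$ whenever $m_i>0$.

DEFINITION 4.1. *A* state *of the network is a $C^6$ solution $(z,\varphi)$, $z>-1$, of*

$$m_i\Delta\varphi_i+j_i-j_{i-1}=0\quad(1\le i\le N),\tag{4.1a}$$
$$\mathcal E'(z)=S\varphi-\beta.\tag{4.1b}$$

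*Let $\dot j_i$ be the derivative of $j_i$ with respect to $(z,\varphi)$ in the direction $(\zeta,f)$. The state is* stable *if, for $\operatorname{Re}\sigma\ge0$, the system*

$$\sigma\langle\zeta\,S\chi\rangle+\sum_i\langle\dot j_i(\chi_{i+1}-\chi_i)\rangle+\sum_im_i\langle\nabla f_i\cdot\nabla\chi_i\rangle=0\quad\text{for all }\chi\in\mathcal V,\tag{4.2a}$$
$$\mathcal E''(z)\zeta=Sf\tag{4.2b}$$

*has no non-trivial complex solution $(\zeta,f)\in L^2(\mathbb T)\times\mathcal V$.*

Testing (4.1a) with $\varphi_i$ and summing shows that $\langle j_0\rangle>0$.

PROPOSITION 4.2. *Let $\mathcal K$ and $\eta$ be as in Theorem 3.2. There are a network and a finite set of its stable states such that every $j\in\mathcal K$ satisfies $\|j_0/\langle j_0\rangle-j\|_\infty<\eta/2$ for one of these states.*

**4.2. Storing patterns in a truncated equation.** Let $\mathcal T_R$ be the span of the cosine eigenfunctions of $-\Delta$ with eigenvalues in $]0,R^2]$, and let $P_R$ be the orthogonal projection onto it. The idea is to add a fine ripple to each pattern. Its critical points then pin the pattern, much as a lattice would.

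LEMMA 4.3. *Let $z_\flat^a$ be finitely many cosine polynomials of mean zero, and let $\eta'>0$. There are $R$ and $z^a\in\mathcal T_R$ with $\|z^a-z_\flat^a\|_\infty<\eta'$ and the following properties, where $Y^a$ is the set of critical points of $z^a$ in $\overline{W_D}$.*

1. *All critical points of $z^a$ on $\mathbb T$ are non-degenerate.*
2. *For each $a$, no non-zero element of $\mathcal T_R$ vanishes on $Y^a$.*
3. *The values $z^a(y)$ belonging to different pairs $(a,y)$, $y\in Y^a$, are different.*

The proof is given in the appendix. Put $h_\theta(z)=(1+\theta z)^{-1/2}$. A gate of gain $\theta$ multiplies the resistances of its two edges by this factor.

LEMMA 4.4. *Let $z^a>-1$ be as in Lemma 4.3. There is a finite linear combination $\psi$ of the functions $h_\theta$, $0<\theta\le1$, such that for all $a$ and all $w,\tilde w\in\mathcal T_R$*

$$P_R\psi(z^a)=z^a,\qquad\big\langle(1-\psi'(z^a))\,w\tilde w\big\rangle=\sum_{y\in Y^a}w(y)\tilde w(y).\tag{4.3}$$

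*Proof.* These are finitely many linear equations for $\psi$. Every linear combination of them has the form

$$\sum_a\big\langle q_a\psi(z^a)+p_a\psi'(z^a)\big\rangle=\sum_a\langle q_az^a+p_a\rangle-\sum_a\sum_{y\in Y^a}p_a(y)\tag{4.4}$$

with cosine polynomials $p_a,q_a$. It suffices to show that the right-hand side vanishes whenever the left-hand side vanishes for all $\psi=h_\theta$.

Expanding in powers of $\theta$, we see that the left-hand side then vanishes for all polynomials $\psi$, and hence for all entire functions. The choice $\psi(z)=z$ shows that the first sum on the right is zero.

Now take $\psi(z)=e^{\mathrm itz}$. For smooth even $p$, the stationary phase formula [10, Theorem 7.7.5] gives

$$\langle p\,e^{\mathrm itz^a}\rangle=t^{-(d-1)/2}\Big(\sum_{y\in Y^a}\xi_{a,y}\,p(y)\,e^{\mathrm itz^a(y)}+O(1/t)\Big)\quad\text{as }t\to\infty.$$

The constants $\xi_{a,y}$ are non-zero, because the mirror images of a critical point give equal contributions. It follows that $\sum_{a,y}\xi_{a,y}p_a(y)e^{\mathrm itz^a(y)}\to0$. The frequencies are distinct, so $p_a(y)=0$ for all $y\in Y^a$. □

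**4.3. Proof of Proposition 4.2.**

*Step 1: the patterns.* The functions $\sqrt{1+z}/\langle\sqrt{1+z}\rangle$, where $z>-1$ is a cosine polynomial of mean zero, are dense in $\mathcal J$. Indeed, for $j>0$ one approximates $z=j^2/\langle j^2\rangle-1$. By compactness and Lemma 4.3, we find $z^a>-1$ with properties 1–3 for which these functions approximate every element of $\mathcal K$ within $\eta/4$.

Choose $\psi$ by Lemma 4.4, and let $T\zeta=P_R(\psi'(z^a)\zeta)$. We claim that there is a constant $c_*$ such that

$$\|\zeta\|_{L^2}\le c_*\|(1+\sigma\mathcal D-T)\zeta\|_{L^2}\tag{4.5}$$

for all $\operatorname{Re}\sigma\ge0$ and all bounded Fourier multipliers $\mathcal D\ge0$. Put $\xi=(1+\sigma\mathcal D-T)\zeta$. Applying $1-P_R$ gives $\|(1-P_R)\zeta\|\le\|\xi\|$. Taking the real part of the scalar product with $P_R\zeta$ and using (4.3) gives

$$\sum_{y\in Y^a}|P_R\zeta(y)|^2\le(1+\|T\|)\,\|\xi\|\,\|P_R\zeta\|.$$

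Property 2 now yields (4.5).

*Step 2: rational multipliers.* The functions $\xi\mapsto(2+m\xi)^{-1}$, $m>0$, span a dense subspace of $C_0([0,\infty[)$. This follows from the Stone–Weierstrass theorem, since their closed span is an algebra. Hence $P_R$ can be approximated in operator norm, on all Sobolev spaces at once, by linear combinations of the operators $(2-m\Delta)^{-1}\Pi$. Such an approximation turns $P_R\psi(z)$ into a map

$$G(z)=\sum_{q=1}^Q\kappa_q\,(2-m^{(q)}\Delta)^{-1}\Pi\,h_{\theta^{(q)}}(z).$$

The operator $T$ has finite rank, so $1-T$ is invertible on $H^8(\mathbb T)$ by (4.5). If the approximation is good enough, the implicit function theorem gives fixed points $\hat z^a$ of $G$ as close to $z^a$ in $H^8$ as we wish. Moreover, (4.5) then holds with $G'(\hat z^a)$ and $2c_*$ in place of $T$ and $c_*$. Since $\hat z^a\ne0$, some $\kappa_q$ is non-zero.

*Step 3: the network.* Let $t$ be large. The network consists of massless chains, called connectors and numbered $p=0,\dots,2Q+1$. Between the connectors $p-1$ and $p$ lies the $p$-th sensor, of resistance $1$. We write $[\theta;\ell]$ for a gate of gain $\theta$ together with two edges of resistance $\ell$, and $(\ell)$ for a plain edge.

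| Connector $p$ | Composition | Total resistance $R_p(z)$ |
|---|---|---|
| $0$ | $[1;t/2]\,(1)$ | $t\,h_1(z)+1$ |
| $2q-1$ and $2q$, $1\le q\le Q$ | $(t^2/2)\,[\theta^{(q)};t/2]\,(t^2/2)$ | $t^2+t\,h_{\theta^{(q)}}(z)$ |
| $2Q+1$ | $(t^3/2)\,[1/t;t^{-2}]\,(t^3/2)$ | $t^3+2t^{-2}h_{1/t}(z)$ |

The sensor with number $2q$ has mass $m^{(q)}$ and weight $-t\kappa_q/2$. The odd sensors have mass $1$ and weight $0$. The offset $\beta$ is the sum of the weights.

It is convenient to take $\varphi_{N+1}=\Phi:=t^3+2Qt^2$. Dividing the potentials by $\Phi$ and multiplying the weights by $\Phi$ restores $\varphi_{N+1}=1$, and changes $\sigma$ only by a positive factor.

The last gate contributes $2z^2(1+\sqrt{1+z/t})^{-2}$ to $\mathcal E$, and the others contribute $O(1/t)$. So $\mathcal E$ is smooth in $(1/t,z)$ up to $1/t=0$, where it equals $z^2/2$.

*Step 4: the states.* Fix $z\in H^8$ with $z>-1$, and consider (4.1a). The current is the same on all edges of connector $p$, and we call it $J_p$. Let the $p$-th sensor have mass $m$, potentials $\varphi^\mp$ and current $\iota_p=\varphi^+-\varphi^-$. Then

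$$m\Delta\varphi^-=J_{p-1}-\iota_p,\qquad m\Delta\varphi^+=\iota_p-J_p.$$

Thus all $J_p$ have the same mean, and $\iota_p=(2-m\Delta)^{-1}(J_{p-1}+J_p)$. Moreover, $\Pi\varphi^\pm$ are obtained from $\Pi J_{p-1}$ and $\Pi J_p$ by bounded multipliers independent of $t$.

It remains to impose Ohm's law on the connectors. It says that $\Pi(R_pJ_p)$ is the mean-free part of the potential drop along connector $p$, and that

$$\sum_p\langle R_pJ_p\rangle+(2Q+1)\langle J_0\rangle=\Phi.$$

Write $J_0=1+\alpha/t+w_0$ and $J_p=1+(\alpha+w_p)/t$ for $p\ge1$, where $\alpha\in\mathbb R$ and $\langle w_p\rangle=0$. Divide the equations for $p\le2Q$ by $t$ and the remaining two by $t^2$. We obtain

$$\Pi\big(h_1(z)(1+w_0)\big)=O(1/t),\qquad w_p+\Pi h_{\theta^{(q)}}(z)=O(1/t)\quad(p=2q-1,\,2q),$$
$$w_{2Q+1}=O(1/t),\qquad\alpha=O(1/t).$$

Each $O(1/t)$ stands for $1/t$ times an affine function of $(\alpha,w)$. These functions are built from fixed bounded multipliers and from multiplication by smooth functions of $(1/t,z)$.

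At $1/t=0$ this linear system is invertible, both in $H^8$ and in $L^2$, and its solution satisfies

$$1+w_0=\sqrt{1+z}\,/\langle\sqrt{1+z}\rangle.\tag{4.6}$$

Consequently

$$G_t(z):=S\varphi-\beta=-\sum_q\frac{\kappa_q}2\Big(\alpha+(2-m^{(q)}\Delta)^{-1}(w_{2q-1}+w_{2q})\Big)$$

is smooth in $(1/t,z)$ near $(0,\hat z^a)$ and equals $G(z)$ at $1/t=0$. Differentiating the linear system shows that $G_t'(z)$ extends to $L^2$ and depends continuously on $(1/t,z)$ in the operator norm of $L^2$.

Equation (4.1b) reads $\mathcal E'(z)=G_t(z)$. The operator $G'(\hat z^a)$ is compact and $1-G'(\hat z^a)$ is injective. The implicit function theorem therefore gives states with $z\to\hat z^a$ in $H^8\subset C^6$ as $t\to\infty$. By (4.6) they have the required currents.

*Step 5: stability.* Let $\mathcal L:\mathcal V\to\mathcal V'$ be the operator of the coercive form

$$\sum_i\ell_i^{-1}\langle u_iu_{i+1}(f_{i+1}-f_i)^2\rangle+\sum_im_i\langle|\nabla f_i|^2\rangle.$$

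Eliminate $f$ from (4.2) and absorb a factor $t^2$ into $\sigma$. This gives

$$\mathcal E''(z)\zeta+\sigma\mathcal D_t\zeta=G_t'(z)\zeta,\qquad\mathcal D_t=t^{-2}S\mathcal L^{-1}S^*.\tag{4.7}$$

For real $\zeta$ we have $\langle\zeta\,\mathcal D_t\zeta\rangle=\sup_f\big(2t^{-1}\langle\zeta Sf\rangle-(\mathcal Lf)(f)\big)$. Dropping all edges except the sensors from $\mathcal L$ shows that

$$\mathcal D_t\le\mathcal D:=\tfrac12\sum_q\kappa_q^2(2-m^{(q)}\Delta)^{-1}.$$

The reduced supremum is attained by $f^\pm=\mp\frac{\kappa_q}2(2-m^{(q)}\Delta)^{-1}\zeta$ on the even sensors and $f=0$ elsewhere. For this $f$ the dropped terms are $O(t^{-2})\|\zeta\|^2$. Hence $\mathcal D_t\to\mathcal D$ in norm. The operator $\mathcal D$ is injective.

Suppose that (4.7) holds along a sequence $t\to\infty$, with $\|\zeta\|=1$ and $\operatorname{Re}\sigma\ge0$. We may assume that $\zeta\rightharpoonup\zeta_\infty$. Testing with $\bar\zeta$ gives $\operatorname{Re}\langle\bar\zeta\,G_t'(z)\zeta\rangle\ge1-o(1)$. As $G'(\hat z^a)$ is compact, $\zeta_\infty\ne0$.

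Now $\sigma\mathcal D_t\zeta$ is bounded and $\mathcal D_t\zeta\rightharpoonup\mathcal D\zeta_\infty\ne0$, so $\sigma$ is bounded. Passing to the limit in (4.7) along a subsequence contradicts (4.5) for $G'(\hat z^a)$. Thus the states are stable for large $t$. □

## 5. Construction of the barrier

PROPOSITION 5.1. *Fix $W_D$, a network and finitely many of its stable states. Consider a sequence of data $(L_1,\varepsilon,\lambda,C,\rho_D^1,\rho_D^2,U)$ in which $U$ has constant sign and $|U|/U_*\to\infty$. For all but finitely many members there are a step function $B$ and, for each of the given states, a stable solution of (2.1), such that $j(F,\rho)\to j_0/\langle j_0\rangle$ uniformly.*

Theorem 3.2 follows. If no constant $K$ existed, there would be such a sequence for all of whose members the conclusion fails, contrary to Propositions 4.2 and 5.1.

We omit the index of the sequence. The symbol $o(1)$ refers to the sequence, and constants hidden in $\lesssim$ are uniform along it. Put $\delta=\varepsilon^2/U$. By (3.1),

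$$\delta\to0\quad\text{and}\quad\delta/\varepsilon\to0.\tag{5.1}$$

**5.1. A change of variables.** Let $M>0$, and let $\nu$ be a smooth positive function on an interval $[0,\Lambda]$ with

$$\int_0^\Lambda\nu\,ds=L_1,\qquad M\nu(0)=(\rho_D^1)^2,\qquad M\nu(\Lambda)=(\rho_D^2)^2.\tag{5.2}$$

We introduce the coordinate $s$ by $dx=\nu\,ds$. An $s$-interval has *thickness* $\int\nu\,ds$ and *mass* $\int\nu^2ds$.

Put $\rho_\circ=\sqrt{M\nu}$, and let $V_\circ(x)$ solve $-\lambda^2\partial_x^2V_\circ=\rho_\circ^2-C$ with boundary values $0$ and $U$. Let $\varphi_\circ(s)$ be a Lipschitz function with boundary values $0$ and $1$, and let $b(s)$ be bounded. We use the barrier

$$B=\varepsilon^2\frac{\partial_x^2\rho_\circ}{\rho_\circ}-\log\rho_\circ^2-V_\circ+U\varphi_\circ+b.\tag{5.3}$$

Let $D=(\partial_s,\nu\nabla)$. Unmarked integrals are taken over $]0,\Lambda[\,\times\mathbb T$ with respect to $ds\,dy$. If $v_g\in H_\circ$ solves $-\Delta_{x,y}v_g=\nu g$, we set

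$$\mathcal P(g,\gamma)=\frac M{\varepsilon^2\lambda^2}\int\nu^2\gamma\,v_g,\qquad\mathcal Q(g,\chi)=\frac1\delta\int\nu^2g\chi.$$

The form $\mathcal P$ is symmetric and non-negative.

Substitute $\rho=\rho_\circ\sqrt n$ and $F=U\varphi$, and eliminate $V=V_\circ+M\lambda^{-2}v_{n-1}$. For $n$ bounded above and away from zero, (2.1) is equivalent to $n-1,\ \varphi-\varphi_\circ\in H_\circ$ and

$$\int nD\varphi\cdot D\chi=0,\tag{5.4a}$$

$$\int D\sqrt n\cdot D\frac{\gamma}{\sqrt n}+\frac1{\varepsilon^2}\int\nu^2(\log n+b)\gamma+\mathcal P(n-1,\gamma)-\mathcal Q(\gamma,\varphi-\varphi_\circ)=0\tag{5.4b}$$

for all bounded $\chi,\gamma\in H_\circ$. We use two norms on $H_\circ$:

$$|\chi|_1^2=\int|D\chi|^2,\qquad|g|_2^2=|g|_1^2+\varepsilon^{-2}\int\nu^2|g|^2+\mathcal P(g,\bar g).$$

**5.2. The layers.** Bisecting a plain edge does not change the network equations or stability. We may therefore assume that all gates have odd index, and that $(-1)^i\delta c_i\ge0$ for all $i$.

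Put $q_i=|\delta|(|c_i|+|\delta|)$ if edge $i$ is a sensor, and $q_i=|\delta|^3$ otherwise. For $1\le i\le N$ define $\vartheta_i$ to have the sign $(-1)^{i-1}$ and the following modulus:

- $|\vartheta_i|=\theta_i$ at a gate;
- $|\vartheta_i|=|\vartheta_{i+1}|=q_i/m_i$ if edge $i$ is a sensor;
- $|\vartheta_i|=|\delta|$ at all other nodes.

For $1\le i\le N-1$ put $\mu_i^+=q_i/|\vartheta_i|$ and $\mu_{i+1}^-=q_i/|\vartheta_{i+1}|$. Both numbers equal $m_i$ if edge $i$ is a sensor, and both are $O(|\delta|)$ otherwise. Moreover,

$$\vartheta_i\to\theta_i,\qquad\mu_{i+1}^-\vartheta_{i+1}=-\mu_i^+\vartheta_i=\delta\,(c_i+o(1)).\tag{5.5}$$

Let $\tau>0$ be small, and put $M=\tau^{-2}$. We compose $[0,\Lambda]$ of consecutive intervals $E_0,I_1,E_1,\dots,I_N,E_N,I_{N+1}$. For $i\le N$, the interval $I_i$ consists of a left plate, a spacer and a right plate, except that $I_1$ has no left plate and $I_N$ has no right plate. The interval $I_{N+1}$ consists of a substrate followed by a cap.

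| Piece | Length in $s$ | Condition on $\nu$ |
|---|---|---|
| edge $E_i$ | $\ell_i$ | mass at most $\tau^6$ |
| left or right plate of $I_i$ | $\tau^6$ | mass $\mu_i^-$ or $\mu_i^+$ |
| spacer | $\tau$ | $\nu=1$ |
| substrate | at most $L_1\tau$ | $\nu=1/\tau$ |
| cap | $\tau$ | mass at most $\tau^6$ |

A smooth positive $\nu$ with these properties and the end values in (5.2) exists, because all transitions can be made inside the edges, the plates and the cap. The length of the substrate is then chosen to make the total thickness $L_1$.

The layers act as a chain of levers. The two plates of a node are close in $s$, so the Bohm potential forces their relative densities $n$ to agree. The two plates adjacent to an edge are close in $x$, so the Coulomb energy forces their excess charges to cancel. Only one function of $y$ remains free.

To make this precise, let $\chi_i$ be the value of $\chi\in H_\circ$ at the midpoint of the $i$-th spacer, and put $\chi_0=\chi_{N+1}=0$. Then

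$$\sup_s\|\chi(s)\|_{L^2}\le\Lambda^{1/2}|\chi|_1,\qquad\|\chi(s)-\chi_i\|_{L^2}\le|I_i|^{1/2}|\chi|_1\quad(s\in I_i).\tag{5.6}$$

We call a sequence $\gamma\in H_\circ$ *tame* if $\gamma$, $\partial_s\gamma$ and $\nabla\gamma$ are uniformly bounded, $\gamma=\vartheta_i\gamma_1$ on $I_i$ for $i\le N$, and $\gamma=0$ on $I_{N+1}$.

LEMMA 5.2. *One can choose $\tau$ for each member of the sequence so that $\tau(1+L_1+\varepsilon^{-2})\to0$ and the following statements hold, the first two uniformly in $g,\chi\in H_\circ$.*

a) $\|g_i-\theta_ig_1\|_{L^2}=o(1)|g|_2$.

b) $\mathcal Q(g,\chi)=\langle g_1\,S\chi\rangle+o(1)|g|_2|\chi|_1$.

c) *If $\gamma$ is tame, then* $(1+\varepsilon^{-2})\int\nu^2(\gamma^2+|\nabla\gamma|^2)+\mathcal P(\gamma,\gamma)\to0$.

The proof is given in the appendix. We fix such a $\tau$.

We take $\varphi_\circ$ constant on each $I_i$ and affine on each $E_i$, with fixed node values satisfying $S\varphi_\circ=\beta$. This is possible because some weight is non-zero. The function $B-b$ in (5.3) is continuous. So we can choose $b$ such that $B$ is a step function and $\varepsilon^{-2}\int\nu^2b^2\to0$. The barrier is now defined, and it is the same for all states.

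**5.3. Approximate solutions.** Fix a stable state $(z,\varphi_i)$. On $I_i$, $i\le N$, put $\hat u=\sqrt{1+\vartheta_iz}$ and $\hat\varphi=\varphi_i$. Put $\hat u=\hat\varphi=1$ on $I_{N+1}$, and $\hat u=1$, $\hat\varphi=0$ at $s=0$. On the edges let $\hat u$ and $\hat u\hat\varphi$ be affine in $s$. Then $\hat n=\hat u^2$ is uniformly positive and $\hat n-1$ is tame. On $E_i$ the flux

$$\hat n\,\partial_s\hat\varphi=\hat u_i\hat u_{i+1}(\varphi_{i+1}-\varphi_i)/\ell_i$$

is independent of $s$ and tends to $j_i$ in $C^6(\mathbb T)$.

For $w=(f,g)\in H_\circ^2$ put

$$\|w\|_0^2=|f|_1^2+|g|_2^2,\qquad\|w\|_p=\|(1-\Delta)^{p/2}w\|_0.$$

For a functional $\xi$ on $H_\circ^2$, let $\|\xi\|_p'$ be the norm of $(1-\Delta)^{p/2}\xi$ dual to $\|\cdot\|_0$. All these norms are diagonal in the lateral Fourier basis.

Let $e(w)$ be the functional of $(\chi,\gamma)$ given by the sum of the left-hand sides of (5.4) at $(\varphi,n)=(\hat\varphi,\hat n)+w$. Its derivative at $(\varphi,n)$ is the operator $L$ defined by

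$$L(f,g)(\chi,\gamma)=\int(nDf+gD\varphi)\cdot D\chi+\mathcal A(g,\gamma)-\mathcal Q(\gamma,f),$$

$$\mathcal A(g,\gamma)=\frac12\int nD\frac gn\cdot D\frac\gamma n+\frac1{\varepsilon^2}\int\nu^2\frac{g\gamma}n+\mathcal P(g,\gamma).$$

The nonlinear terms are controlled by the norm

$$\|a\|_{\mathfrak A}=\sup_s\|a(s)\|_{H^4(\mathbb T)}+\|Da\|_{L^2(0,\Lambda;H^4(\mathbb T))}.$$

Since $H^4(\mathbb T)\subset C^1(\mathbb T)$ is an algebra, this is an algebra norm with constants independent of $\nu$. By (5.6) it satisfies $|a\chi|_1\lesssim\|a\|_{\mathfrak A}|\chi|_1$ and $\|f\|_{\mathfrak A}+\|g\|_{\mathfrak A}\lesssim\|(f,g)\|_4$. The functions $\hat\varphi$, $\hat u$ and $1/\hat u$ are bounded in it, because the mass outside $I_{N+1}$ is bounded.

A functional $\chi\mapsto\int(a\cdot D\chi+\tilde a\chi)$ has $\|\cdot\|_4'$-norm $\lesssim\|a\|_{L^2H^4}+\|\tilde a\|_{L^1H^4}$. The factor $\nu^2/\varepsilon^2$ in $\mathcal A$ is absorbed by the norms $|g|_2$ and $|\gamma|_2$. The forms $\mathcal P$ and $\mathcal Q$ do not depend on $(\varphi,n)$. Hence, on a $\|\cdot\|_4$-ball of fixed small radius,

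$$\mathcal A(g,\bar g)\gtrsim|g|_2^2,\qquad\|(e'(w_1)-e'(w_2))w\|_4'\lesssim\|w_1-w_2\|_4\|w\|_4.\tag{5.7}$$

LEMMA 5.3. *We have $\|e(0)\|_4'\to0$.*

*Proof.* Let $|\chi|_1,|\gamma|_2\le1$. For $i\le N$ the mass of $I_i$ tends to $m_i$, and $\hat n\to1$ on $I_i$ if $m_i>0$. The masses of the edges tend to zero. So (5.6) and (4.1a) give

$$\int\hat nD\hat\varphi\cdot D\chi=\sum_i\langle(j_{i-1}-j_i-m_i\Delta\varphi_i)\chi_i\rangle+o(1)=o(1).$$

Consider (5.4b). The term with $b$ is $o(1)$ by the choice of $b$. The lateral part of the first integral, the logarithmic term and the term $\mathcal P$ are $o(1)$ by the Cauchy–Schwarz inequality and Lemma 5.2 c), applied to $\hat n-1$. By Lemma 5.2 a), the rest of the first integral equals

$$\sum_i\Big\langle\frac{u_{i+1}-u_i}{\ell_i}\Big(\frac{\theta_{i+1}}{u_{i+1}}-\frac{\theta_i}{u_i}\Big)\gamma_1\Big\rangle+o(1)=\langle\mathcal E'(z)\gamma_1\rangle+o(1).$$

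By Lemma 5.2 b), $\mathcal Q(\gamma,\hat\varphi-\varphi_\circ)=\langle(S\varphi-\beta)\gamma_1\rangle+o(1)$. The two terms cancel by (4.1b). Thus $\|e(0)\|_0'\to0$.

In $(1-\Delta)^2e(0)$ the derivatives fall on the coefficients of the test functions. Since the state is of class $C^6$, the bounds and limits used above also hold for these differentiated coefficients. In particular, $(1-\Delta)^2(\hat n-1)$ is tame and $|(1-\Delta)^2(\hat\varphi-\varphi_\circ)|_1\lesssim1$. The leading terms are now $(1-\Delta)^2$ applied to (4.1), so they vanish again. □

LEMMA 5.4. *Let $L$ be taken at points with $\|(\varphi,n)-(\hat\varphi,\hat n)\|_4\to0$. For all but finitely many members of the sequence the following statements hold.*

a) $\|w\|_0\lesssim\|Lw\|_0'$ *for all $w\in H_\circ^2$.*

b) *If $\operatorname{Re}\sigma\ge0$ and $L(f,g)(\chi,\gamma)+\sigma\mathcal Q(g,\chi)=0$ for all $\chi,\gamma\in H_\circ$, then $f=g=0$.*

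The proof is given in the appendix.

**5.4. Proof of Proposition 5.1.**

*Step 1: existence.* Let $L=e'(0)$. For a fixed member of the sequence, $L$ is the sum of a coercive and a compact operator on $H_\circ^2$. By Lemma 5.4 a) it is invertible. Its coefficients have four bounded lateral derivatives, and $\mathcal P$ and $\mathcal Q$ commute with lateral translations. Lateral difference quotients therefore show that $\|w\|_4<\infty$ whenever $\|Lw\|_4'<\infty$.

The commutator of $L$ with $(1-\Delta)^2$ contains neither $\mathcal P$ nor $\mathcal Q$. By Leibniz' rule it involves at most three additional lateral derivatives of $w$. The lateral derivatives of $\hat n^{\pm1}$ and $\hat\varphi$ up to order four are uniformly bounded, and their $D$-derivatives are bounded in $L^2(0,\Lambda;L^\infty(\mathbb T))$. So Lemma 5.4 a), applied to $(1-\Delta)^2w$, gives

$$\|w\|_4\lesssim\|Lw\|_4'+\|w\|_3.$$

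Using $\|w\|_3\le\|w\|_4^{3/4}\|w\|_0^{1/4}$ and Lemma 5.4 a) once more, we obtain $\|w\|_4\lesssim\|Lw\|_4'$.

By (5.7) and Lemma 5.3, the map $w\mapsto w-L^{-1}e(w)$ is eventually a contraction of a fixed small $\|\cdot\|_4$-ball. Its fixed point satisfies $e(w)=0$ and $\|w\|_4\to0$. This yields a solution of (2.1).

*Step 2: stability.* In the new variables the perturbation of $n$ is $g=2nr$, and we write the perturbation of $F$ as $Uf$. Then (2.2) becomes the equation in Lemma 5.4 b), with $\sigma=\omega\varepsilon^2/U^2$. Hence the solution is stable.

*Step 3: the current.* We have $\rho^2\partial_xF=MU\,n\partial_s\varphi$, and $n\partial_s\varphi\to j_0$ in $L^2(E_0;H^4)$. By (5.4a),

$$\partial_s(n\partial_s\varphi)=-\nu\,\nabla\cdot(n\,\nu\nabla\varphi).$$

The mass of $E_0$ is at most $\tau^6$, so the right-hand side is $O(\tau^3)$ in $L^1(E_0;H^3)$. Therefore $(n\partial_s\varphi)(0,\cdot)\to j_0$ in $H^3(\mathbb T)\subset C(\mathbb T)$. □

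## Appendix A

**A.1. Proof of Lemma 2.2.** Write the perturbed state as $(\tilde F,\rho u,V+v)$ with $u=1+r$. Then $v\in D(A)$ is determined by $-\lambda^2\Delta_{x,y}v=\rho^2(u^2-1)$. By (2.1b),

$$w:=u(\tilde F-F)=\varepsilon^2Ar+u(\log u^2+v).$$

The boundary conditions become $r\in D(A^2)$, and the transient equation becomes

$$2\partial_tr+\varepsilon^2A^2r=2\nabla_{x,y}F\cdot\nabla_{x,y}r-A\big(u(\log u^2+v)\big)+\frac wu\,Ar.$$

For $d\le3$, the space $H^2$ is an algebra and $H^1\subset L^4$. Hence the right-hand side is a smooth map from a neighbourhood of $0$ in $D(A^{3/2})$ to $L^2$.

The linearization at $0$ generates an analytic semigroup and has compact resolvent. Its eigenvalues are those of (2.2). For a stable solution its spectrum therefore lies in a half-plane $\operatorname{Re}\omega\le-\omega_0<0$. For semilinear equations with a sectorial operator, this condition implies exponential asymptotic stability in the fractional power space [8, Theorem 5.1.1]. □

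**A.2. Proof of Lemma 4.3.**

*Step 1.* Let $N_l=\lfloor RL_l/\pi\rfloor$, $k_l=\pi N_l/L_l$ and $\alpha=\eta'/4$. For large $R$, the function

$$z^a=z_\flat^a+\alpha\sum_{l=2}^d\cos(k_lx_l)$$

belongs to $\mathcal T_R$. Its critical points are the solutions of

$$\sin(k_lx_l)=\partial_lz_\flat^a/(\alpha k_l),\qquad l=2,\dots,d.$$

The right-hand side is $O(1/R)$. So at each critical point the Hessian $-\alpha\operatorname{diag}(k_l^2\cos k_lx_l)+O(1)$ is invertible. By Brouwer's theorem, there is a critical point within distance $O(R^{-2})$ of each point of the grid $\{k_lx_l\in\pi\mathbb Z\text{ for all }l\}$.

*Step 2.* Let $w\in\mathcal T_R$ vanish on $Y^a$, and hence at all critical points on $\mathbb T$. Bernstein's inequality $\|\partial_lw\|_\infty\le R\|w\|_\infty$ shows that $|w|=O(1/R)\|w\|_\infty$ on the grid.

On the other hand, $w$ is a polynomial of degree at most $N_l$ in $\cos(\pi x_l/L_l)$. The grid corresponds to the Chebyshev extremal points, for which interpolation has Lebesgue constant at most $1+\frac2\pi\log(N_l+1)$; see [19, Theorem 15.2]. Hence $\|w\|_\infty=O(R^{-1}\log^2R)\|w\|_\infty$, and $w=0$ if $R$ is large. Thus properties 1 and 2 hold.

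*Step 3.* Fix $R$. Properties 1 and 2 persist when each $z^a$ is perturbed by a small $w^a\in\mathcal T_R$. The critical points move smoothly, and the critical value belonging to $(a,y)$ has first variation $w^a(y)$.

These linear functionals of the tuple $(w^a)$ are pairwise different, because $\mathcal T_R$ separates the points of $\overline{W_D}$ and its elements have no common zero. A small step in a direction on which they all take different values gives property 3. □

**A.3. Proof of Lemma 5.2.** In Steps 1–3 we fix a member of the sequence and let $\tau\to0$. Constants may depend on that member. By the Cauchy–Schwarz inequality, the edges, the plates and the cap have thickness $O(\tau^3)$. Moreover,

$$\mathcal P(g,g)^{1/2}=\frac1{\varepsilon\lambda\tau}\sup\Big\{\int\nu^2g\chi:\ \chi\in H_\circ,\ \|\nabla_{x,y}\chi\|_{L^2(Z)}\le1\Big\}.\tag{A.1}$$

*Step 1: neutrality.* Let $|g|_2\le1$. The $\nu^2$-weighted average of $g$ over a plate of $I_i$ is bounded in $H^1(\mathbb T)$, and it differs from $g_i$ by $O(\tau^{1/2})$ in $L^2$. So the $g_i$ are precompact in $L^2$ as $\tau\to0$.

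For $1\le i\le N-1$, let $a(x)$ equal $1$ on $E_i$ and its two adjacent plates, fall linearly to $0$ across the two neighbouring spacers, and vanish elsewhere. For smooth $\psi(y)$, the function $\chi=a\psi$ satisfies $\|\nabla_{x,y}\chi\|_{L^2(Z)}=O(\tau^{-1/2})$. By (A.1) and (5.6),

$$\langle(\mu_i^+g_i+\mu_{i+1}^-g_{i+1})\psi\rangle=O(\tau^{1/2}).$$

By (5.5), every limit point satisfies $g_i/\vartheta_i=g_{i+1}/\vartheta_{i+1}$. Since $\vartheta_1=1$, we conclude that $\|g_i-\vartheta_ig_1\|_{L^2}\to0$ uniformly for $|g|_2\le1$.

*Step 2: the form $\mathcal Q$.* Let also $|\chi|_1\le1$. The substrate has mass at most $L_1/\tau$ and lies within $s$-distance $(L_1+1)\tau$ of the contact. Hence $\tau^{-1/2}g$ and $\tau^{-1/2}\chi$ are bounded in $H^1$ of the substrate, taken in the variables $(x,y)$.

As $\tau\to0$ the substrate exhausts $Z$. By (A.1), $\tau^{-1/2}g\to0$ in distributions, and so its $L^2$ norm on the substrate tends to zero by Rellich's theorem. Thus the contribution of the substrate to $\int\nu^2g\chi$ tends to zero. The edges, the spacers and the cap have total mass $O(\tau)$. Only the plates remain, and Step 1 gives, uniformly in $g$ and $\chi$,

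$$\mathcal Q(g,\chi)-\sum_{i=1}^{N-1}\frac{\mu_{i+1}^-\vartheta_{i+1}}\delta\,\langle g_1(\chi_{i+1}-\chi_i)\rangle\to0.$$

*Step 3: the form $\mathcal P$.* Let $|\gamma|\le1$, with $\gamma=\vartheta_i\gamma_1$ on $I_i$ for $i\le N$ and $\gamma=0$ on $I_{N+1}$. Let $\chi$ be admissible in (A.1).

The two plates adjacent to an edge carry opposite charges by (5.5), and they lie in an $x$-interval of length $O(\tau^3)$. Together they contribute $O(\tau^{3/2})$ to $\int\nu^2\gamma\chi$. The spacers and edges have mass $O(\tau)$ and lie in the region $x=O(\tau)$, where $\|\chi(x)\|_{L^2}=O(\tau^{1/2})$. They also contribute $O(\tau^{3/2})$. By (A.1), $\mathcal P(\gamma,\gamma)=O(\tau)$.

*Step 4: the choice of $\tau$.* For each member choose $\tau$ so small that $\tau(1+L_1+\varepsilon^{-2})$ and the uniform errors of Steps 1–3 tend to zero along the sequence. Then a) and b) follow from (5.5).

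For tame $\gamma$ we have $\int\nu^2(\gamma^2+|\nabla\gamma|^2)\lesssim\delta^2+\tau$, because $\mu_i^\pm\vartheta_i^2\lesssim\delta^2$. Together with (5.1) and Step 3, this proves c). □

**A.4. Proof of Lemma 5.4.**

*Step 1: a bound on $\sigma$.* Let $(f,g)\ne0$ solve the equation in b). Testing with $\gamma=\bar g$ shows that $\mathcal Q(g,\bar f)=\mathcal A(g,\bar g)=:a_1\ge0$. Put $a_2=\int n|Df|^2$. Testing with $\chi=\bar f$, and using (5.6) and (5.7), gives

$$\max\{|\sigma|a_1,a_2\}\le|\sigma a_1+a_2|=\Big|\int gD\varphi\cdot D\bar f\Big|\lesssim\sqrt{a_1a_2}.$$

Hence $a_2\lesssim a_1$, $a_1>0$ and $|\sigma|\lesssim1$.

If a) or b) fails, there is therefore a subsequence with $\|(f,g)\|_0=1$, with $\sigma$ convergent and $\operatorname{Re}\sigma\ge0$, along which

$$\sigma\mathcal Q(g,\chi)+\int(nDf+gD\varphi)\cdot D\chi=o(1)|\chi|_1,\tag{A.2}$$
$$\mathcal A(g,\gamma)-\mathcal Q(\gamma,f)=o(1)|\gamma|_2.\tag{A.3}$$

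*Step 2: limits.* Identify each $E_i$ with $]0,\ell_i[$. Passing to a subsequence, we may assume that $(f,g)\rightharpoonup(f^\infty,g^\infty)$ in $H^1(E_i;L^2)$. By (5.6) and Lemma 5.2 a), the limits have well-defined node values $f_i^\infty$ and $\theta_i\zeta$, where $\zeta\in L^2$.

If $m_i>0$, the weighted average of $f$ over the plate of mass $m_i$ is bounded in $H^1(\mathbb T)$. It converges to $f_i^\infty$ weakly in $H^1$, and $f_i\to f_i^\infty$ strongly in $L^2$. Hence $(f_i^\infty)\in\mathcal V$, and

$$Sf\to Sf^\infty\quad\text{strongly in }L^2.\tag{A.4}$$

On the edges, $n\to u^2$ in $H^1(E_i;H^4)$, where $u$ is the affine interpolant of the $u_i$. Also, $n\partial_s\varphi\to j_i$ in $L^2(E_i;H^4)$.

*Step 3: the limit of (A.3).* Let $\gamma$ be tame. On the intervals $I_i$ we have $\partial_s\gamma=0$ and $\partial_sn\to0$ in $L^2$. So Lemma 5.2 b) and c) reduce (A.3) to

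$$\frac12\sum_i\int_{E_i}\Big\langle n\,\partial_s\frac gn\,\partial_s\frac\gamma n\Big\rangle ds=\langle\gamma_1\,Sf\rangle+o(1).\tag{A.5}$$

First take $\gamma$ supported in an edge. Then $u^2\partial_s(g^\infty/u^2)$ is independent of $s$, which means that $g^\infty/u$ is affine in $s$. In view of the node values, $g^\infty=\zeta\,\partial_z(u^2)$.

Next take $\gamma=\tilde\zeta\,\partial_z\hat n$ with smooth $\tilde\zeta(y)$. Since $\int_{E_i}u^{-2}ds=\ell_i/(u_iu_{i+1})$, the left-hand side of (A.5) tends to

$$\sum_i\Big\langle\frac{u_iu_{i+1}}{2\ell_i}\Big(\frac{\theta_{i+1}}{u_{i+1}^2}-\frac{\theta_i}{u_i^2}\Big)^2\zeta\tilde\zeta\Big\rangle=\langle\mathcal E''(z)\zeta\tilde\zeta\rangle.$$

Thus $(\zeta,f^\infty)$ satisfies (4.2b).

*Step 4: the limit of (A.2).* Use test functions which are smooth in $y$, fixed and smooth on the edges, and independent of $s$ on each $I_i$. They vanish on $I_{N+1}$. Pieces whose mass tends to zero contribute $o(1)$ to the lateral part of (A.2), by the Cauchy–Schwarz inequality.

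For $\chi$ supported in $E_i$ we find that $u^2\partial_sf^\infty+g^\infty j_i/u^2$ is independent of $s$. Dividing by $u^2$ and integrating over $E_i$ gives the linearization of the relation $\varphi_{i+1}-\varphi_i=j_i\int_{E_i}u^{-2}ds$. Hence this flux equals $\dot j_i$.

On a plate of mass $m_i>0$ we have $n\to1$ uniformly and $\sup_s\|g(s)\|_{L^2}\to0$. Its contribution to (A.2) therefore tends to $m_i\langle\nabla f_i^\infty\cdot\nabla\chi_i\rangle$. Finally, $\mathcal Q(g,\chi)\to\langle\zeta S\chi\rangle$ by Lemma 5.2 b). This proves (4.2a) for smooth $\chi_i$, and by density for all $\chi\in\mathcal V$.

*Step 5: conclusion.* The state of the network is stable, so $\zeta=0$ and $f_i^\infty=0$ for all $i$. By (A.4) and Lemma 5.2 b), $\mathcal Q(\bar g,f)\to0$. Now (A.3) with $\gamma=\bar g$ gives $|g|_2\to0$, and then (A.2) with $\chi=\bar f$ gives $|f|_1\to0$. This contradicts $\|(f,g)\|_0=1$. □
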